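# Optimal Stability of Graph Convolutional Neural Networks to Random Link Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph convolutional neural network (GCNN) deployed over unreliable links runs on random subgraphs of its nominal graph. Gao, Isufi and Ribeiro bounded the resulting mean square error to first order in the link loss probability. Their constant is proportional to the number of nodes and, relative to the gain of the network, to the square of the depth. Under the same filter and nonlinearity assumptions, we determine the best possible constant. It depends on neither the size nor the degrees of the graph, and it saves a further factor of at least depth times width in multilayer networks. The remainder is also independent of the graph. When the filter assumptions hold on a sufficiently large symmetric frequency range, we determine the worst-case error at every loss probability up to an absolute factor and prove an exponential tail bound. We also obtain size-independent bounds for arbitrarily correlated losses within a graph.

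## 1. Introduction

Graph convolutional neural networks (GCNNs) can be executed by exchanging messages between neighboring nodes. On a physical network some messages are lost, so an architecture trained on one graph is run over a sequence of random subgraphs. Stability bounds quantify the effect on the output, and they are useful for large networks only if they do not grow with the network.

Stability to deterministic perturbations was studied in [2] through integral Lipschitz filters. The works in [8, 9, 10] gave probabilistic analyses in which a single perturbed graph replaces the nominal one. For graphs that change at every shift, the works in [3, 4] studied the mean and variance of linear filters.

The closest result is due to Gao, Isufi and Ribeiro [1]. Consider a GCNN with $L$ layers and $F$ features on $n$ nodes, with filter constant $C_L$, nonlinearity constant $C_\sigma$, and link loss probability $q$. Their Theorem 2 states that

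$$
\mathbb E\|\tilde\Phi(x)-\Phi(x)\|^2\le n\alpha L^2\,C_L^2C_\sigma^{2L}F^{2L-2}\,q\,\|x\|^2+O(q^2),\tag{1}
$$

where $\alpha$ is the maximum degree for the adjacency matrix and $2$ for the Laplacian. The remainder is not quantified.

Authors in [7] extended (1) to space-time architectures, keeping the factor $n\alpha L^2$. The works in [5, 6] bounded the variance of the output, rather than its distance to the nominal output. The bound in [6] already has the width exponent $2L-3$ that appears below, but it is proportional to the number of unreliable edges and to the filter order. More recently, the work in [11] proved a Bernstein-type bound, with a $\log n$ factor, for one layer with a Laplacian filter of order one.

In this paper we replace (1) by a bound with the optimal constant. Our contributions are the following.

(i) *Stability of graph filters (Section 3).* The mean square error of a filter is at most $\frac32C_L^2q\|x\|^2$ for every graph, filter order and $q$ [Thm. 1].

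(ii) *Stability of GCNNs (Section 4).* For $L\ge2$, the factor $n\alpha L^2$ in (1) can be replaced by $2/F+(L-2)/F^2$, with an explicit remainder independent of the graph [Thm. 2]. We also prove an exponential tail bound [Cor. 1] and treat correlated losses [Thm. 3], which [1] left for future work.

(iii) *Tightness (Section 5).* The new constant is attained. On two-sided frequency ranges, defined below, the whole bound is optimal up to an absolute factor [Thm. 4].

Section 6 concludes, and the appendices contain the proofs.

## 2. Random Link Losses in Graph Convolutional Neural Networks

Let $\mathcal G$ be a simple undirected graph with at least one edge, degree matrix $D$ and maximum degree $d$. As in [1], the shift operator $S$ is the adjacency matrix or the Laplacian. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|\cdot|$ for the entrywise absolute value.

Let $\delta_i$ be the standard basis vectors. For an edge $e=\{i,j\}$, set $B_e=\delta_i\delta_j^\top+\delta_j\delta_i^\top$ in the adjacency case. In the Laplacian case, set $B_e=b_eb_e^\top$ with $b_e=\delta_i-\delta_j$. Then $S=\sum_eB_e$, and $\sum_eB_e^2$ equals $D$ or $2S$, respectively (cf. [5]). Define

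$$
\rho=\|S\|,\qquad \bar\rho=\big\||S|\big\|,\qquad \nu=\frac{\|\sum_eB_e^2\|}{\rho^2},\qquad \kappa=\min\{1,4\nu\}.
$$

For the adjacency matrix, $\bar\rho=\rho\ge\sqrt d$ and $\nu=d/\rho^2$. For the Laplacian, $d+1\le\rho\le\bar\rho\le2d$ and $\nu=2/\rho$. In both cases $\nu\le1$, $\bar\rho\le2\rho$, and the shift operator of every subgraph has norm at most $\rho$; see [14].

A graph filter of order $K\ge1$ and its perturbed version are

$$
H=\sum_{k=0}^Kh_kS^k,\qquad \tilde H=\sum_{k=0}^Kh_kS_k\cdots S_1,\qquad S_k=\sum_e\xi_{ek}B_e .
$$

Each $\xi_{ek}\in\{0,1\}$ has mean $p=1-q$, and empty products equal the identity.

Set $F_0=F_L=1$ and $F_\ell=F$ for $0<\ell<L$. The GCNN is

$$
x_\ell^f=\sigma\Big(\sum_{g=1}^{F_{\ell-1}}H_\ell^{fg}x_{\ell-1}^g\Big),\quad f=1,\dots,F_\ell,\qquad x_0^1=x,\qquad \Phi(x)=x_L^1 .
$$

The nonlinearity $\sigma$ acts entrywise, is $C_\sigma$-Lipschitz, and satisfies $\sigma(0)=0$. Replacing every filter by its perturbed version gives $\tilde\Phi(x)$.

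**Definition 1 (Loss models).** In all three models, different layers use independent randomness, and the $K$ graphs used by any one filter are independent.

- In the *independent model*, all edge indicators of all filters are independent. This is random edge sampling [1, 3], with one realization per shift and filter.
- In the *shared model*, the indicators of each filter are independent, but the filters of a layer may be coupled arbitrarily. For instance, they may all use the same graphs.
- In the *correlated model*, the edges of each graph may in addition have any joint distribution with marginals $p$.

## 3. Stability of Graph Filters

### 3.1. Frequency Response over Random Graphs

The generalized frequency response of [1] is $h(\lambda)=\sum_{k=0}^Kh_k\lambda_1\cdots\lambda_k$ for $\lambda\in\mathbb R^K$. Its Lipschitz gradient between $\lambda$ and $\lambda'$ has entries

$$
[\nabla_Lh(\lambda,\lambda')]_r=\sum_{k=r}^Kh_k\,\lambda_1\cdots\lambda_{r-1}\,\lambda'_{r+1}\cdots\lambda'_k,\qquad r=1,\dots,K.
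$$

**Definition 2 (Generalized integral Lipschitz filter [1]).** A filter is generalized integral Lipschitz on $\Lambda\subset\mathbb R$ with constant $C_L$ if, for all $\lambda,\lambda'\in\Lambda^K$,

$$
|h(\lambda)|\le1,\qquad\|\nabla_Lh(\lambda,\lambda')\|\le C_L,\qquad\|\lambda\odot\nabla_Lh(\lambda,\lambda')\|\le C_L,\tag{2}
$$

where $\odot$ is the entrywise product.

Throughout, all filters satisfy (2). We assume only that $\Lambda$ contains the frequencies that can occur, namely the eigenvalues of all subgraphs of $\mathcal G$. We call $\Lambda$ *two-sided* if it also contains $\pm\bar\rho$. For the adjacency matrix, $[-\rho,\rho]$ is two-sided.

Let $-\theta\rho$ be the smallest eigenvalue of any subgraph, so that $0\le\theta\le1$. Each left-hand side in (2) is convex in each coordinate separately. Hence (2) holds on the whole interval $[-\theta\rho,\rho]$.

Put $a_k=h_k\rho^k$ and define

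$$
Q_r(t)=\sum_{k=r}^Ka_k\,t_{r+1}\cdots t_k,\qquad \gamma_r=\max_{t\in[-\theta,1]^K}|Q_r(t)|.
$$

The function $Q_r$ describes how an error made at shift $r$ reaches the output. Taking $\lambda=(\rho,\dots,\rho)$ and $\lambda'=\rho t$ in (2) gives

$$
\sum_{r=1}^KQ_r(t)^2\le C_L^2\qquad\text{for all }t\in[-\theta,1]^K.\tag{3}
$$

The next lemma moves the maximum over $t$ inside this sum at the cost of an absolute factor. This lets us use operator norms where [1] uses traces.

**Lemma 1.** *The following hold.*

*(a) For the adjacency matrix, $\theta\ge\max\{1/2,\sqrt\nu\}$ and $\sum_r\gamma_r^2\le C_L^2/\theta^2$.*

*(b) For the Laplacian, $\theta=0$ and $\sum_r\gamma_r^2\le2C_L^2$.*

*(c) If $\Lambda$ is two-sided, the numbers $\bar\gamma_r=\sum_{k=r}^K|h_k|\bar\rho^k$ satisfy $\bar\gamma_0\le1$ and $\sum_{r=1}^K\bar\gamma_r^2\le C_L^2$.*

*Proof.* See Appendix A.

**Remark 1.** The proof of (1) uses $\|\tilde H\|\le1$. This follows from (c) when $\Lambda$ is two-sided, but it can fail otherwise. Take the Laplacian of the three-node path, $\Lambda=[0,3]$, and $h(\lambda)=1-2\lambda_1\lambda_2/9$. If $S_1$ keeps only the first edge and $S_2$ only the second, then $y=(1,0,-1)^\top$ gives $y^\top\tilde Hy=\|y\|^2+2/9$. We use $\|\tilde H\|\le1$ only in the two-sided case.

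### 3.2. Link Losses on Graph Filters

Let $K_p=\sum_{r=0}^{K-1}p^{2r}$, so that $K_p\le\min\{K,1/(1-p^2)\}$. Set

$$
\beta=C_L\sqrt{K_p}\,q,\qquad
v=\begin{cases}\kappa\,C_L^2\,pq&\text{in the independent and shared models,}\\ 4\,C_L^2\,pq&\text{in the correlated model.}\end{cases}\tag{4}
$$

As observed in [3], the mean filter is $\bar H:=\mathbb E\tilde H=\sum_kh_k(pS)^k$. By (2), $\|H\|\le1$ and $\|\bar H\|\le1$.

**Theorem 1.** *For every $p\in[0,1]$ and every signal $x$,*

$$
\|\bar H-H\|\le\beta,\qquad \mathbb E\|(\tilde H-\bar H)x\|^2\le v\|x\|^2 .
$$

*In particular, in the independent model,*

$$
\mathbb E\|\tilde Hx-Hx\|^2\le C_L^2\big(\kappa pq+K_pq^2\big)\|x\|^2\le\tfrac32C_L^2\,q\,\|x\|^2.\tag{5}
$$

*Proof.* See Appendix B.

Theorem 1 replaces the factor $n\alpha$ of [1, Thm. 1] by $\kappa\le1$ and makes the remainder explicit. For a single edge, the filter $H=C_LS/\rho$ with $C_L\le1$, and a top eigenvector $x$, the first inequality in (5) is an equality for every $p$.

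## 4. Stability of Graph Convolutional Neural Networks

The architecture enters through two quantities,

$$
\Gamma=C_\sigma^LF^{L-1},\qquad
\omega=\sum_{\ell=1}^L\frac1{F_{\ell-1}F_\ell}=\begin{cases}1,&L=1,\\[2pt] \dfrac2F+\dfrac{L-2}{F^2},&L\ge2.\end{cases}
$$

Here $\Gamma$ is the largest possible gain $\|\Phi(x)\|/\|x\|$. In this notation the constant in (1) is $n\alpha L^2C_L^2\Gamma^2$. The following theorem is our main result.

**Theorem 2.** *Consider the independent model, any $p\in[0,1]$, and any signal $x$.*

*(a) With $R=L(1+C_L^2)^L+K^2L^24^{(K+2)L}$,*

$$
\mathbb E\|\tilde\Phi(x)-\Phi(x)\|^2\le\Gamma^2\big(\kappa\,\omega\,C_L^2\,q+R\,q^2\big)\|x\|^2.\tag{6}
$$

*(b) If $\Lambda$ is two-sided, then*

$$
\mathbb E\|\tilde\Phi(x)-\Phi(x)\|^2\le\Gamma^2C_L^2\big(\kappa\,\omega\,pq+L^2K_p\,q^2\big)\|x\|^2.\tag{7}
$$

*Proof.* See Appendix C.

For $L\ge2$ we have $\omega\le L/F$, so the stability constant in (6) is smaller than that in (1) by a factor of at least $n\alpha LF$. The bounds separate three effects.

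1. *Graph.* At a fixed $C_L$, the graph enters only through $\kappa\le1$. For $d$-regular graphs $\kappa\le8/d$, so the first-order term decreases with the degree.

2. *Width.* A filter in layer $\ell$ lies on a fraction $1/(F_{\ell-1}F_\ell)$ of the paths from input to output. Independent losses therefore average out, and in a wide network the first and last layers dominate.

3. *Depth.* Relative to $\Gamma^2$, the first-order term grows linearly in $L$. The factor $L^2$ belongs to the squared bias, which is of second order in $q$.

Corollary 1 of [1] applies Markov's inequality to (1). In the two-sided case the tail is in fact exponential.

**Corollary 1.** *In the setting of Theorem 2(b), for every $\tau>0$, with probability at least $1-\exp(-\tau)$,*

$$
\|\tilde\Phi(x)-\Phi(x)\|\le\Gamma C_L\Big(\sqrt{\kappa\omega pq+L^2K_pq^2}+\sqrt{2\nu\omega pq\,\tau}+\frac{4\tau}{3\rho F_1}\Big)\|x\|.
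$$

*Proof.* See Appendix D.

For $L=K=1$ this has the form of the output bound in [11], without its $\log n$.

The next theorem covers all three loss models and does not require a two-sided range. It also avoids the large constant $R$.

**Theorem 3.** *Let $\beta$ and $v$ be as in (4). Put $F'=F$ in the independent model and $F'=1$ in the other two. For every $p\in[0,1]$ and every $x$,*

$$
\mathbb E\|\tilde\Phi(x)-\Phi(x)\|^2\le\Gamma^2\Big(L\beta+\sqrt{(1+v)(1+v/F')^{L-1}-1}\Big)^2\|x\|^2 .
$$

*Proof.* See Appendix E.

To first order in $q$, Theorem 3 replaces $n\alpha L^2$ by $\kappa L$ when the filters of a layer share their graphs, and by $4L$ under arbitrary edge correlations.

## 5. Tightness of the Stability Bounds

For $x\ne0$, write $\mathcal M=\mathbb E\|\tilde\Phi(x)-\Phi(x)\|^2/(\Gamma^2\|x\|^2)$ for the normalized error.

**Theorem 4.** *Fix $K$, $L$, $F$, $C_\sigma$ and either type of shift operator. Consider the independent model with $\Lambda=[-\rho,\rho]$.*

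*(a) Let $\mathcal G$ have a single edge, so that $\kappa=1$ and $\Lambda$ is two-sided, and let $0<C_L\le\sqrt K$. There are a GCNN and an input with $\lim_{q\to0}\mathcal M/q=\omega C_L^2$.*

*(b) In the same setting, for every $q\in(0,1]$ there are a GCNN and an input with*

$$
\mathcal M\ge\tfrac1{32}\min\big\{1,\ C_L^2(\omega q+L^2K_pq^2)\big\}.
$$

*(c) On every graph there are an input and a family of GCNNs, indexed by $C_L\in(0,1]$, with*

$$
\lim_{C_L\to0}\ \lim_{q\to0}\ \frac{\mathcal M}{C_L^2q}=\nu\omega\ge\frac{\kappa\omega}4 .
$$

*Proof.* See Appendix F.

By (a), $\omega C_L^2\Gamma^2$ is exactly the best first-order constant valid for all graphs and filter orders. By (c), the graph factor $\kappa$ is optimal within a factor of four on every individual graph.

For two-sided ranges, Lemma 1(c) gives $\mathcal M\le4$. It also shows that (2) always holds on $[-\bar\rho,\bar\rho]$ with constant $\sqrt K$, so assuming $C_L\le\sqrt K$ loses nothing. Together with (7) and part (b), this shows that the worst-case value of $\mathcal M$ lies between $1/32$ and $4$ times

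$$
\min\big\{1,\ C_L^2(\omega q+L^2K_pq^2)\big\}.
$$

Finally, suppose all filters of each layer in the example for (a) use the same graphs. The normalized network then coincides with the one for $F=1$, where $\omega=L$. Hence the first-order constant of Theorem 3 is attained in the shared model.

## 6. Conclusions

The stability of GCNNs with generalized integral Lipschitz filters does not deteriorate with the size of the graph. We found the exact worst-case first-order constant and, for two-sided frequency ranges, the worst-case error at every loss probability up to an absolute factor. For other ranges we have not determined the optimal remainder. The constant $R$ is crude, and in the small-error regime Theorem 3 can exceed our lower bound by a factor of order $F$. Closing this gap and allowing dependence across time remain open.

## Appendix A. Proof of Lemma 1

We have $Q_K=a_K$ and $Q_r=a_r+t_{r+1}Q_{r+1}$, where $Q_{r+1}$ does not involve $t_{r+1}$. The range $I_r$ of $Q_r$ is a compact interval, and

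$$
I_r=a_r+J_r,\qquad J_r=\{sy:\ s\in[-\theta,1],\ y\in I_{r+1}\}.
$$

**Part (a).** A star with $d$ edges is a subgraph and has eigenvalue $-\sqrt d$. Thus $\theta\ge\sqrt\nu$.

Let $u$ be a unit vector with $u^\top Su=\rho$. A uniformly random bipartition of the nodes cuts each edge with probability $1/2$, so some bipartite subgraph $S'$ has $u^\top S'u\ge\rho/2$. The spectrum of $S'$ is symmetric about zero, hence $\theta\ge1/2$.

Choose $t$ with $|Q_1(t)|=\gamma_1$. We claim that, for every $r$, the value $Q_r(t)$ is an endpoint of $I_r$ and $|Q_r(t)|\ge\theta\gamma_r$. This is clear for $r=1$.

Suppose it holds for some $r<K$. Then $t_{r+1}Q_{r+1}(t)$ is an endpoint of $J_r$. Since $J_r\supset[-\theta\gamma_{r+1},\theta\gamma_{r+1}]$,

$$
|Q_{r+1}(t)|\ge|t_{r+1}Q_{r+1}(t)|\ge\theta\gamma_{r+1}.
$$

If $\gamma_{r+1}=0$, then $I_{r+1}=\{0\}$ and the endpoint property is trivial. Otherwise $t_{r+1}\ne0$, and multiplication by $t_{r+1}$ maps interior points of $I_{r+1}$ to interior points of $J_r$. So $Q_{r+1}(t)$ is an endpoint of $I_{r+1}$. This proves the claim, and (3) gives $\theta^2\sum_r\gamma_r^2\le C_L^2$.

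**Part (b).** Laplacians are positive semidefinite and singular, so $\theta=0$. Set $t^+_{r+1}=1$ if $\max I_{r+1}>0$, and $t^+_{r+1}=0$ otherwise. Backward induction gives $Q_r(t^+)=\max I_r$ for all $r$ simultaneously. In the same way, one point $t^-$ gives $Q_r(t^-)=\min I_r$ for all $r$. Therefore $\gamma_r^2\le Q_r(t^+)^2+Q_r(t^-)^2$, and we apply (3) twice.

**Part (c).** Choose $\lambda_1,\dots,\lambda_K\in\{\pm\bar\rho\}$ successively so that all nonzero terms $h_k\lambda_1\cdots\lambda_k$, $0\le k\le K$, have the same sign. Then $|h(\lambda)|=\bar\gamma_0$, and the $r$th entry of $\lambda\odot\nabla_Lh(\lambda,\lambda)$ has modulus $\bar\gamma_r$. Apply (2). ∎

## Appendix B. Proof of Theorem 1

Put $T=S/\rho$ and $T_r=S_r/\rho$. For a scalar $s$, write $Q_r(s)=Q_r(s,\dots,s)=\sum_{k\ge r}a_ks^{k-r}$. The spectra of $T$ and $pT$ lie in $[-\theta,1]$.

**Bias.** For $s\in[-\theta,1]$, the identity $1-p^k=q\sum_{r=1}^kp^{r-1}$, the Cauchy–Schwarz inequality and (3) give

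$$
\Big|\sum_ka_k(1-p^k)s^k\Big|=q\,\Big|\sum_{r=1}^Kp^{r-1}s^rQ_r(s)\Big|\le q\sqrt{K_p}\,C_L .
$$

Hence $\|\bar H-H\|\le\beta$.

**Variance.** Let $y_r=T_r\cdots T_1x$, so that $\|y_r\|\le\|x\|$. Telescoping each difference $T_k\cdots T_1-(pT)^k$ gives

$$
(\tilde H-\bar H)x=\sum_{r=1}^KQ_r(pT)(T_r-pT)y_{r-1}.
$$

The $r$th term depends only on $T_1,\dots,T_r$ and has mean zero given $T_1,\dots,T_{r-1}$. The terms are therefore orthogonal, and

$$
V:=\mathbb E\|(\tilde H-\bar H)x\|^2=\sum_{r=1}^K\mathbb E\|Q_r(pT)(T_r-pT)y_{r-1}\|^2.\tag{8}
$$

**Independent edges.** Here $T_r-pT=\rho^{-1}\sum_e(\xi_{er}-p)B_e$ has independent centered coefficients. Since $\|Q_r(pT)\|\le\gamma_r$ and $\sum_e\|B_ey\|^2\le\nu\rho^2\|y\|^2$,

$$
V=\frac{pq}{\rho^2}\sum_{r}\sum_e\mathbb E\|Q_r(pT)B_ey_{r-1}\|^2\le pq\,\nu\sum_r\gamma_r^2\,\|x\|^2.\tag{9}
$$

For the adjacency matrix, Lemma 1(a) gives $V\le v\|x\|^2$ because $\nu/\theta^2\le\kappa$. For a Laplacian with $\rho\ge4$, Lemma 1(b) does the same because $2\nu\le\kappa$.

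It remains to treat Laplacians with $\rho<4$. Then $\kappa=1$ and $d\le2$, so every nontrivial component is a path or a cycle. All operators are block diagonal, so we may assume that $x$ is supported on one component with $m\ge2$ nodes.

We claim that this component has an orthonormal eigenbasis $u_j$, with eigenvalues $\mu_j$, and weights $c_j$ such that

$$
|u_j^*b_e|^2\le c_j\ \text{ for all its edges }e,\qquad\sum_jc_j\le\rho .
$$

For a cycle, the Fourier basis gives $|u_j^*b_e|^2=\mu_j/m$, and these numbers sum to $2\le\rho$.

For a path, $\mu_j=4\sin^2(\pi j/2m)$ for $0\le j<m$. The vector $u_0$ is constant, and $u_j(i)=\sqrt{2/m}\cos(\pi j(i-\frac12)/m)$ for $j\ge1$. Thus

$$
|u_j(i)-u_j(i+1)|^2=\frac{2\mu_j}m\sin^2\frac{\pi ji}m\le\frac{2\mu_j}m=:c_j .
$$

Moreover, $\sum_jc_j=4(1-1/m)\le4\cos^2(\pi/2m)=\mu_{m-1}\le\rho$. Here we used $\sin^2(\pi/2m)\le1/m$, which is an equality for $m=2$ and follows from $\sin s\le s$ for $m\ge3$. The claim is proved.

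For $y$ supported on the component, $\sum_e(b_e^\top y)^2\le\rho\|y\|^2$, so

$$
\sum_e\|Q_r(pT)B_ey\|^2=\sum_e(b_e^\top y)^2\|Q_r(pT)b_e\|^2\le\rho\|y\|^2\sum_jc_j\,Q_r(p\mu_j/\rho)^2 .
$$

Insert this into the equality in (9), use $\|y_{r-1}\|\le\|x\|$, and sum over $r$ by (3). The result is $V\le pqC_L^2\|x\|^2$.

**Correlated edges.** Lemma 1 gives $\sum_r\gamma_r^2\le4C_L^2$. By (8), it suffices to show that $\mathbb E\|(T_r-pT)y\|^2\le pq\|y\|^2$ for fixed $y$.

For the adjacency matrix, Minkowski's inequality bounds the standard deviation of $[T_ry]_i$ by $\sqrt{pq}\,[T|y|]_i$. Squaring and summing over $i$ proves the inequality.

For the Laplacian, $0\preceq T_r\preceq T\preceq I$. Thus $T_r^2\preceq T_r$ and $\mathbb E(T_r-pT)^2\preceq pT-p^2T^2$. If $p\le1/2$, the right-hand side is at most $pqI$. If $p>1/2$, apply the same argument to $T-T_r$, whose mean is $qT$.

Finally, (5) follows by adding the variance and the squared bias, since $\kappa pq+K_pq^2\le q\big(p+\frac1{1+p}\big)\le\frac32q$. ∎

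## Appendix C. Proof of Theorem 2

**Normalization.** Assume $x\neq0$ and divide the features of layer $\ell$ by $C_\sigma^\ell F_0\cdots F_{\ell-1}\|x\|$. The rescaled features satisfy

$$
z_\ell^f=\sigma_\ell\Big(\frac1{F_{\ell-1}}\sum_gH_\ell^{fg}z_{\ell-1}^g\Big),\qquad\|z_0^1\|=1,\tag{10}
$$

where $\sigma_\ell$ is entrywise, $1$-Lipschitz and zero at zero. The perturbed features $\tilde z_\ell^f$ satisfy the same recursion with $\tilde H_\ell^{fg}$. By induction, $\|z_\ell^f\|\le1$. Dropping the feature index in the last layer,

$$
\mathcal M=\mathbb E\|\tilde z_L-\mathbb E\tilde z_L\|^2+\|\mathbb E\tilde z_L-z_L\|^2.\tag{11}
$$

**First term.** Every filter satisfies $\mathbb E\|\tilde Hy\|^2\le\eta\|y\|^2$ for fixed $y$, with $\eta=1+v$ by Theorem 1. In the two-sided case we may take $\eta=1$ by Lemma 1(c). The filters of a layer are independent of its inputs, so Minkowski's inequality gives $\mathbb E\|\tilde z_\ell^f\|^2\le\eta^\ell$.

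We apply the Efron–Stein inequality [12, Thm. 3.1] to each coordinate. If $Z$ is a square-integrable function of independent variables, and $Z^{(i)}$ is obtained by resampling the $i$th variable, then

$$
\mathbb E\|Z-\mathbb EZ\|^2\le\tfrac12\sum_i\mathbb E\|Z-Z^{(i)}\|^2 .
$$

Our independent variables are the random filters. Resample one filter of layer $\ell$, denote the new features by $\hat z$, and put

$$
\Delta_j=\frac1{F_j}\sum_f\big(\mathbb E\|\tilde z_j^f-\hat z_j^f\|^2\big)^{1/2}.
$$

By Theorem 1, two independent copies of a filter applied to a fixed $y$ differ by at most $2v\|y\|^2$ in mean square. Only one feature of layer $\ell$ changes, so

$$
\Delta_\ell\le\frac{\sqrt{2v\eta^{\ell-1}}}{F_{\ell-1}F_\ell}.
$$

For $j>\ell$, the filters of layer $j$ are independent of both sets of inputs. Hence (10) and Minkowski's inequality give $\Delta_j\le\sqrt\eta\,\Delta_{j-1}$. It follows that $\Delta_L^2\le2v\eta^{L-1}/(F_{\ell-1}F_\ell)^2$. Layer $\ell$ has $F_{\ell-1}F_\ell$ filters, so

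$$
\mathbb E\|\tilde z_L-\mathbb E\tilde z_L\|^2\le\omega\,v\,\eta^{L-1}.\tag{12}
$$

**Second term.** A nonlinearity can turn centered noise into bias. To control this, we track entrywise first absolute moments.

At any fixed matrix position, the nonzero entries of the $B_e$ have the same sign. Hence

$$
|S_r|\le|S|,\qquad\mathbb E|S_r|=p|S|,\qquad\mathbb E|S-S_r|=q|S|.
$$

From $S^k-S_k\cdots S_1=\sum_{r=1}^kS^{k-r}(S-S_r)S_{r-1}\cdots S_1$ and independence, we obtain the entrywise bounds

$$
|\tilde H|\le\sum_k|h_k||S|^k,\qquad\mathbb E|\tilde H-H|\le\sum_k|h_k|(1-p^k)|S|^k.\tag{13}
$$

Suppose that, for every filter, the two right-hand sides in (13) have norms at most $A\ge1$ and $\bar\beta$, respectively. By (10), entrywise,

$$
|\tilde z_\ell^f-z_\ell^f|\le\frac1{F_{\ell-1}}\sum_g\Big(|\tilde H_\ell^{fg}|\,|\tilde z_{\ell-1}^g-z_{\ell-1}^g|+|\tilde H_\ell^{fg}-H_\ell^{fg}|\,|z_{\ell-1}^g|\Big).
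$$

Let $w_\ell=\max_f\big\|\,\mathbb E|\tilde z_\ell^f-z_\ell^f|\,\big\|$. Taking expectations with (13), and then norms, gives $w_\ell\le Aw_{\ell-1}+\bar\beta$ with $w_0=0$. Therefore

$$
\|\mathbb E\tilde z_L-z_L\|\le w_L\le LA^{L-1}\bar\beta.\tag{14}
$$

**Part (b).** Lemma 1(c) allows $A=\eta=1$. It also allows $\bar\beta=\beta$, because

$$
\sum_k|h_k|\bar\rho^k(1-p^k)=q\sum_{r=1}^Kp^{r-1}\bar\gamma_r\le q\sqrt{K_p}\,C_L .
$$

Substituting (12) and (14) into (11) gives (7).

**Part (a).** Evaluating $h$ at the points $(\rho,\dots,\rho,0,\dots,0)$ shows that each partial sum $a_0+\dots+a_k$ lies in $[-1,1]$. Thus $|a_k|\le2$ and $|h_k|\bar\rho^k\le2^{k+1}$. Since $1-p^k\le Kq$, we may take $A=2^{K+2}$ and $\bar\beta=KqA$. By (14), the second term in (11) is at most $K^2L^24^{(K+2)L}q^2$.

By convexity in $q$,

$$
\eta^{L-1}\le(1+C_L^2q)^{L-1}\le1+q(1+C_L^2)^{L-1}.
$$

As $\kappa\omega\le L$, the right-hand side of (12) is at most $\kappa\omega C_L^2q+L(1+C_L^2)^Lq^2$. Adding the two terms proves (6). ∎

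## Appendix D. Proof of Corollary 1

We use Freedman's inequality [13] in its Bernstein form. If martingale differences satisfy $|X_i|\le c$ and $\sum_i\mathbb E[X_i^2\mid\text{past}]\le W$ almost surely, then

$$
\Pr\Big[\sum_iX_i\ge s\Big]\le\exp\Big(-\frac{s^2}{2W+2cs/3}\Big),\qquad s>0 .
$$

In particular, $\sum_iX_i\le\sqrt{2W\tau}+2c\tau/3$ with probability at least $1-\exp(-\tau)$.

Let $Z=\|\tilde z_L-z_L\|$. Reveal the edge indicators one at a time, ordered first by layer and then by shift. Consider the indicator $\xi_i$ of edge $e$ in shift $r$ of the filter $\tilde H_\ell^{fg}$. The input to that shift, $y_i=T_{r-1}\cdots T_1\tilde z_{\ell-1}^g$, is determined by earlier indicators and does not depend on $e$. All perturbed filters are contractions, so $\|y_i\|\le1$.

Flipping $\xi_i$ changes the output of this filter by

$$
\pm\rho^{-1}\sum_{k\ge r}a_kT_k\cdots T_{r+1}B_ey_i .
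$$

By (10), later layers do not increase the average over features of the norm of the change. So, whatever the later indicators are, $Z$ changes by at most

$$
c_i=\frac{\bar\gamma_r\|B_ey_i\|}{\rho F_{\ell-1}F_\ell}\le\frac{2C_L}{\rho F_1}.
$$

The increments of the Doob martingale of $Z$ therefore have the form $(\xi_i-p)D_i$, where $D_i$ is determined by the past and $|D_i|\le c_i$. Summing over edges, then shifts, then filters, and using Lemma 1(c), gives $\sum_ic_i^2\le\nu\omega C_L^2$.

Apply Freedman's inequality with $W=pq\,\nu\omega C_L^2$ and $c=2C_L/(\rho F_1)$. Then bound $\mathbb EZ\le\sqrt{\mathcal M}$ by (7). ∎

## Appendix E. Proof of Theorem 3

Use the normalization (10). Put $v_1=v$ and $v_\ell=v/F'$ for $\ell\ge2$, and let $P_\ell=\prod_{j\le\ell}(1+v_j)$. The argument of $\sigma_\ell$ in the perturbed network is

$$
\frac1{F_{\ell-1}}\sum_g\bar H_\ell^{fg}\tilde z_{\ell-1}^g+N_\ell^f,\qquad N_\ell^f=\frac1{F_{\ell-1}}\sum_g(\tilde H_\ell^{fg}-\bar H_\ell^{fg})\tilde z_{\ell-1}^g .
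$$

The vector $N_\ell^f$ has mean zero given the earlier layers, so it is orthogonal to every function of those layers. Theorem 1 gives

$$
\mathbb E\|N_\ell^f\|^2\le v_\ell\max_g\mathbb E\|\tilde z_{\ell-1}^g\|^2 .
$$

In the independent model this uses the conditional independence of the summands. In the other models it uses Jensen's inequality.

Since $\|\bar H_\ell^{fg}\|\le1$, orthogonality and induction give $\mathbb E\|\tilde z_\ell^f\|^2\le P_\ell$. Consequently $\mathbb E\|N_\ell^f\|^2\le P_\ell-P_{\ell-1}$.

Let $\varepsilon_\ell^2=\max_f\mathbb E\|\tilde z_\ell^f-z_\ell^f\|^2$. Write $\bar H\tilde z-Hz=\bar H(\tilde z-z)+(\bar H-H)z$ and use orthogonality again to obtain

$$
\varepsilon_\ell^2\le(\varepsilon_{\ell-1}+\beta)^2+P_\ell-P_{\ell-1}.
$$

If $\varepsilon_{\ell-1}\le(\ell-1)\beta+\sqrt{P_{\ell-1}-1}$, then

$$
\varepsilon_\ell^2\le\ell^2\beta^2+2\ell\beta\sqrt{P_{\ell-1}-1}+P_\ell-1\le\big(\ell\beta+\sqrt{P_\ell-1}\big)^2 .
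$$

Since $\varepsilon_0=0$ and $P_0=1$, the theorem follows by induction. ∎

## Appendix F. Proof of Theorem 4

Take $\sigma(u)=C_\sigma u$, and give every filter the response

$$
h(\lambda)=1-a+a\,\lambda_1\cdots\lambda_k/\rho^k,\qquad0<a\le1,\quad1\le k\le K.
$$

Since $\rho\ge1$, all three conditions in (2) hold on $[-\rho,\rho]$ whenever $a\sqrt k\le C_L$.

**A single edge.** Let $x$ be a unit vector with $Sx=\rho x$. Each perturbed filter multiplies $x$ by $1-a\zeta$, where the variables $\zeta$ are independent Bernoulli with mean $s=1-p^k$. Thus $z_L=x$ and $\tilde z_L=Yx$, where $Y$ is the average over all input-output paths of the product of the $L$ multipliers on the path.

We have $\mathbb EY=(1-as)^L$. Expand $Y$ in products of the centered variables $\zeta-s$. These products are orthogonal, and the linear term of a filter in layer $\ell$ has coefficient $-a(1-as)^{L-1}/(F_{\ell-1}F_\ell)$. Keeping only the constant and linear terms of $1-Y$ gives

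$$
\mathcal M\ge\big(1-(1-as)^L\big)^2+\omega\,a^2s(1-s)(1-as)^{2L-2}.\tag{15}
$$

**Part (a).** Take $k=K$ and $a=C_L/\sqrt K$. Since $s/q\to K$, (15) gives $\liminf_{q\to0}\mathcal M/q\ge\omega C_L^2$. Theorem 2 gives the matching upper limit.

**Part (b).** Take $k=\min\{K,\lfloor1/q\rfloor\}$ and $a=\min\{1,C_L/\sqrt k\}$. Then $K_p\le2k$ and $s\ge1-\exp(-kq)\ge kq/2$.

If $Las\ge1/4$, the first term in (15) is at least $(1-\exp(-1/4))^2>1/32$.

Now suppose $Las<1/4$. Then $a=C_L/\sqrt k$. Indeed, otherwise $a=1$ and $k<C_L^2\le K$, which forces $k=\lfloor1/q\rfloor$ and $s\ge1/4$, a contradiction. We also have

$$
1-(1-as)^L\ge1-\exp(-Las)\ge\tfrac78Las,\qquad(1-as)^{2L-2}\ge1-2Las\ge\tfrac12 .
$$

Since $\omega\le L^2$, (15) yields

$$
\mathcal M\ge\frac{a^2}2\big(L^2s^2+\omega s(1-s)\big)\ge\frac{a^2}2\max\{L^2s^2,\omega s\}\ge\frac{a^2}4\big(L^2s^2+\omega s\big).
$$

The claim follows from $a^2s\ge C_L^2q/2$ and $a^2s^2\ge C_L^2K_pq^2/8$.

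**Part (c).** On any graph, take $k=1$ and $a=C_L$, so that $H=(1-a)I+aS/\rho$. Let $x$ be a unit top eigenvector of $\sum_eB_e^2$. As $q\to0$, only outcomes with exactly one zero indicator contribute at order $q$. Hence

$$
\lim_{q\to0}\frac{\mathcal M}{C_L^2q}=\frac1{\rho^2}\sum_{\ell=1}^L\frac1{F_{\ell-1}F_\ell}\sum_e\|H^{L-\ell}B_eH^{\ell-1}x\|^2 .
$$

As $C_L\to0$ we have $H\to I$, and the right-hand side tends to $\nu\omega$. ∎
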